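# When should posterior sampling take over? The exact worst-case regret of optimistic posterior sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimistic posterior sampling algorithm of Agrawal and Jia uses two samplers: a confidence-interval rule for state-action pairs with fewer than $\eta$ visits, and a Dirichlet posterior for the rest. We determine its worst-case regret as a function of $\eta$, after a necessary correction to one logarithm. For communicating MDPs with $S$ states, $A$ actions and diameter $D$, and horizons $T$ beyond a polynomial threshold, it is
$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{DSAT}+\frac{DST}{\eta}+DS\sqrt{A\min\{T,SA\eta\}}\Big\}\Big).$$
In particular, the $\tilde O(D\sqrt{SAT})$ bound that was announced for this algorithm, and later withdrawn, is true and tight. We also show that a lighter prior makes the first sampler unnecessary. It gives a variance-dependent, minimax optimal bound with lower-order term $\tilde O(DS^2A)$, without knowledge of $D$.

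## 1 Introduction

A reinforcement learning agent must collect reward in a Markov Decision Process (MDP) while it learns the transition probabilities. Its performance is measured by regret, the shortfall of its total reward against the optimal long-run average. For communicating MDPs, Jaksch et al. [2010] proved a regret bound of $\tilde O(DS\sqrt{AT})$ for the optimistic algorithm UCRL2, and a lower bound of $\Omega(\sqrt{DSAT})$ for every algorithm.

Agrawal and Jia [2017] replaced the confidence sets of UCRL2 by $\tilde O(S)$ sampled transition vectors per state-action pair. They announced a regret of $\tilde O(D\sqrt{SAT})$. The proof used a concentration inequality that is false [Qian et al., 2020], and their revised paper claims only $\tilde O(DS\sqrt{AT})$.

Their algorithm consults the posterior only after a pair has been visited $\eta\approx\sqrt{TS/A}$ times. Before that it uses *simple optimistic sampling*, a device that they suspected a better analysis could remove. We ask how the regret actually depends on the time of this handover.

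**Our main contribution** is the formula in the abstract, with matching upper and lower bounds (Theorem 2). Its main cases are as follows.

| Threshold | Worst-case regret, up to logarithms |
|---|---|
| $\eta=0$ (posterior sampling only) | $T$ |
| $\eta\approx\sqrt{TS/A}$ (the original choice) | $D\sqrt{SAT}$ |
| $\sqrt{DST/A}\le\eta\le T/(DS^2A)$ | $\sqrt{DSAT}$ |
| $\eta\ge T$ (simple optimistic sampling only) | $DS\sqrt{AT}$ |

Neither sampler is optimal alone, but their combination is optimal in a window of thresholds. The original threshold misses this window by a factor $\sqrt D$. The loss comes from pessimism: at the handover, the prior can make the best action look bad enough that it is never played again. These results require the factor $\log(4S)$ in the width of the simple sampler to be replaced by a logarithm involving the confidence level. Without this correction the expected regret is linear (Appendix A.2).

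Our second contribution is that shrinking the prior by a factor $\tilde\Theta(S)$ allows $\eta=0$. The resulting algorithm uses only Dirichlet samples, and its regret is
$$\tilde O\big(\sqrt{SA\,V_T}+D\Gamma SA\big).$$
Here $V_T$ is the cumulative variance of the optimal bias, and $\Gamma\le S$ bounds the support of the transition vectors. This is minimax optimal for $T\ge DS^3A$, and it is $\tilde O(DSA)$ on deterministic MDPs.

The best worst-case bound we know of in the literature for posterior sampling in this setting is $\tilde O(DS\sqrt{AT})$. Optimistic methods attain the minimax rate [Zhang and Ji, 2019; Boone and Zhang, 2024], and the strongest guarantees are those of Zamir et al. [2026]. Given the bias span $H\le D$, they obtain a variance-dependent bound with lower-order term $H\Gamma SA$. Without prior knowledge their lower-order term is $H^2S^3A$. To adapt to deterministic MDPs they first estimate the diameter, by a procedure whose cost bound is cubic in $D$ [Tarbouriech et al., 2021]. Our bound needs neither prior knowledge nor an estimation phase, and over MDPs of diameter $D$ it lowers the lower-order term from $D^2S^3A$ to $DS^2A$. Their results also cover weakly communicating MDPs, and ours do not.

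Our upper bound applies uniform concentration only to the difference between the sampled and true bias vectors, whose variance we bound by a telescoping sum. This device descends from Azar et al. [2017]. Versions for value differences appear in Zamir et al. [2026] and Goo and Hong [2026]. The main new ingredients are the two lower bounds and a Dirichlet anti-concentration bound that tolerates very small parameters.

In **other related work**, Tiapkin et al. [2022] obtain minimax regret in episodic MDPs with logarithmically many samples. Their prior uses a fictitious state of known high value. Osband and Van Roy [2017] and Goo and Hong [2026] bound Bayesian regret in episodic MDPs. Merging several posterior samples into one MDP goes back to Asmuth et al. [2009].

## 2 Preliminaries and Problem Definition

### 2.1 Markov Decision Process (MDP)

An MDP $\mathcal M$ has $S\ge2$ states, $A$ actions, rewards $r_{s,a}\in[0,1]$ and transition vectors $P_{s,a}$. For a distribution $p$ and $f\in\mathbb R^S$, we write $pf=\sum_ip_if(i)$ and $\mathrm{Var}_p(f)=p(f^2)-(pf)^2$. We also write $\mathrm{sp}(f)=\max f-\min f$, and $e_i$ for the $i$th coordinate vector.

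**Definition 1 (Diameter).** Let $E^{s'}(s)$ be the least expected time in which a policy reaches $s'$ from $s$. The diameter is $D=\max_{s,s'}E^{s'}(s)$. The MDP is communicating when $D<\infty$.

**Lemma 2.1** (Puterman [1994]; Bartlett and Tewari [2009]). *A communicating MDP has a state-independent optimal gain $\lambda^*$, and a bias vector $h^*$ with $H:=\mathrm{sp}(h^*)\le D$, satisfying the optimality equation*
$$\lambda^*+h^*(s)=\max_a\{r_{s,a}+P_{s,a}h^*\}\quad\text{for all }s.$$

### 2.2 The reinforcement learning problem

The agent knows the rewards and the horizon $T\ge2$, but not $P$ or $D$. In round $t$ it plays $a_t$ in state $s_t$, earns $r_t=r_{s_t,a_t}$, and moves to $s_{t+1}\sim P_t:=P_{s_t,a_t}$. The regret and the cumulative variance are
$$\mathcal R(T,\mathcal M)=T\lambda^*-\sum_{t=1}^Tr_t,\qquad V_T=\sum_{t=1}^T\mathrm{Var}_{P_t}(h^*).$$

Fix $\rho\in(0,1/2]$ and put $L=\log(SAT/\rho)$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. We write *w.h.p.* for probability at least $1-e^{-4L}$. Any $10S$ such events hold together with probability at least $1-\rho$.

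## 3 Algorithm Description

We recall the algorithm from the revised arXiv version of Agrawal and Jia [2017]. Its parameters are an integer threshold $\eta\ge0$, a prior weight $\omega$, a number of samples $\psi$, a boosting factor $\kappa$ and a width $\ell$.

**Algorithm 1.** In each epoch $k=1,2,\dots$:

1. *Sample.* For each pair $(s,a)$, let $n$ be its number of plays so far and $n_i$ the number that led to state $i$. Draw $\psi$ independent vectors $Q^j_{s,a}$ as follows.
   - **Posterior sampling** ($n\ge\eta$). Draw $Q^j_{s,a}\sim\mathrm{Dirichlet}\big(((n_i+\omega)/\kappa)_i\big)$.
   - **Simple optimistic sampling** ($n<\eta$). Let $\hat p_i=n_i/n$, $w=\sqrt{3\ell/n}$ and $p^-_i=(\hat p_i-w\sqrt{\hat p_i}-w^2)^+$, with $p^-=0$ if $n=0$. Let $\mu=1-\sum_ip_i^->0$. Set $Q^j_{s,a}=p^-+\mu e_z$ for a uniformly random state $z$.
2. *Plan.* Solve the optimality equation of the extended MDP,
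$$\tilde\lambda_k+\tilde h_k(s)=\max_{a,j}\{r_{s,a}+Q^j_{s,a}\tilde h_k\}.\tag{1}$$
3. *Execute.* Play maximizing actions until the count of the pair just played is at least twice its value at the start of the epoch.

Any solution of (1) and any tie-breaking rule may be used. If the extended MDP is not communicating, the policy is arbitrary.

**Parameters.** We take $\kappa=\ell=120L$ and consider two priors. Below, $c_0$ is a sufficiently large absolute constant.

- *Standard prior:* $\omega=6\kappa$, $\psi=\lceil c_0SL\rceil$, and any $\eta$.
- *Sparse prior:* $\omega=\kappa/(SL)$, $\psi=\lceil c_0SL^2\rceil$, and $\eta=0$.

Agrawal and Jia use the standard prior with $\eta_0=\lceil\sqrt{TS/A}+12\omega S^4\rceil$. We have written the logarithms in their $\kappa,\omega,\psi$ as the single quantity $L$. The only substantive change is that they take $\ell=\log(4S)$.

## 4 Regret Bounds

Let $\Phi=L\min\{\sqrt{SAL\,V_T},\ H\sqrt{SAT}\}$.

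**Theorem 1.** *For any communicating MDP, the following holds with probability $1-\rho$. With the standard prior,*
$$\mathcal R(T,\mathcal M)\lesssim\Phi+\frac{DSLT}{\eta}+DS\sqrt{AL\min\{T,SA\eta\}}+DS^2AL^3.$$
*With the sparse prior, if every $P_{s,a}$ is supported on at most $\Gamma$ states,*
$$\mathcal R(T,\mathcal M)\lesssim\Phi+D\Gamma SAL^3.$$
*In both cases $V_T\lesssim HT+H^2L$.*

*Proof.* The lemmas cited here are proved in Section 5. For the standard prior, set $\Gamma=S$ and $\varepsilon=C\omega S/(\eta+\omega S)$. For the sparse prior, set $\varepsilon=1/T$. Let $\Psi=DS\sqrt{AL\min\{T,SA\eta\}}$. It suffices to show that the regret is $\lesssim B_0$, where
$$B_0=\Phi+\varepsilon DT+\Psi+D\Gamma SAL^3.$$
Since regret is at most $T$, we may assume $\varepsilon D\le1/2$.

Write $\tilde\lambda_t,\tilde h_t$ for the solution of (1) in use at time $t$, and $Q_t$ for the maximizing sample at $s_t$. Let $N_t$ be the count of $(s_t,a_t)$ at the start of the epoch, or $1$ if that count is zero. There are $K\lesssim SAL$ epochs. The $j$th play of a pair has $N_t\ge j/2$, and each pair is played at most $2\eta$ times under simple sampling. Hence
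$$\sum_t\frac1{N_t}\lesssim SAL,\qquad\sum_t\frac1{\sqrt{N_t}}\lesssim\sqrt{SAT},\qquad\sum_{t\text{ simple}}\frac1{\sqrt{N_t}}\lesssim\sqrt{SA\min\{T,SA\eta\}}.\tag{2}$$

**(a) Optimism.** By Lemmas 5.4 and 5.7, $\tilde\lambda_t\ge\lambda^*-\varepsilon D$ and $\mathrm{sp}(\tilde h_t)\le2D$. Let $u_t=\tilde h_t-h^*$, shifted to lie in $[0,3D]^S$. When applying martingale inequalities, we set $u_t=0$ in any epoch where this is impossible. Define
$$b_t=(Q_t-P_t)\tilde h_t,\qquad g_t=\lambda^*+h^*(s_t)-r_t-P_th^*,\qquad y_t=g_t+(\tilde\lambda_t-\lambda^*+\varepsilon D).$$
Both summands of $y_t$ are nonnegative. Subtracting the definition of $g_t$ from (1) gives
$$u_t(s_t)-P_tu_t=b_t+\varepsilon D-y_t.\tag{3}$$

**(b) Variance of the bias error.** Put $B=\sum_t|b_t|+\varepsilon DT$ and $U=\sum_t\mathrm{Var}_{P_t}(u_t)$. By (3), $\sum_t(u_t(s_t)-P_tu_t)^+\le B$. Lemma 5.6 therefore gives
$$U\lesssim DB+D^2SAL.\tag{4}$$

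**(c) Deviation bounds.** By Lemma 5.1 and (2), the simple-sampling steps contribute $\lesssim\Psi$ to $B$. For the other steps, write $b_t=(Q_t-P_t)h^*+(Q_t-P_t)u_t$. Apply the fixed-vector part of Lemma 5.5 to $h^*$ and the uniform part to $u_t$:
$$|b_t|\lesssim L\sqrt{\frac{\mathrm{Var}_{P_t}(h^*)}{N_t}}+L\sqrt{\frac{\Gamma\,\mathrm{Var}_{P_t}(u_t)}{N_t}}+\frac{D\Gamma L^2}{N_t}.$$
Summing with (2) and Cauchy–Schwarz, and then using (4),
$$B\lesssim B_0+\sqrt{\Gamma SAL^3U}\lesssim B_0+\sqrt{B_0B}.$$
Thus $B\lesssim B_0$.

Now sum (3). The sum of $P_tu_t-u_t(s_t)$ is a martingale plus a term that telescopes within each epoch. By Fact 1 in Appendix B and (4),
$$\sum_ty_t\lesssim B+DK+\sqrt{LU}+DL\lesssim B_0.\tag{5}$$
In the same way, since $\sqrt{LV_T}\le\Phi$,
$$\mathcal R(T,\mathcal M)=\sum_tg_t+\sum_t\big(P_th^*-h^*(s_t)\big)\lesssim\sum_ty_t+\sqrt{LV_T}+HL\lesssim B_0.$$

Finally, $\phi=\max h^*-h^*$ satisfies $\phi(s_t)-P_t\phi=\lambda^*-r_t-g_t\le1$. Lemma 5.6 gives $V_T\lesssim HT+H^2L$, whatever the value of $\varepsilon D$. ∎

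For the lower bounds, use the standard prior with $\rho=1/T$. Let $W(\eta)$ be the supremum of the expected regret over MDPs with $S$ states, $A$ actions and diameter at most $D$. We assume
$$S,A\ge10,\qquad D\ge20\log_2S,\qquad T\ge DSA,\qquad S\ge\log(AL).\tag{$*$}$$
The last condition excludes only action sets exponential in $S$ and horizons doubly exponential in $S$.

**Theorem 2.** *Assume $(*)$ and $T\ge CD^3S^2AL^4$ for a large enough $C$. For every $\eta\ge0$, up to factors polynomial in $L$,*
$$W(\eta)\asymp\min\Big\{T,\ \sqrt{DSAT}+\frac{DST}{\eta}+DS\sqrt{A\min\{T,SA\eta\}}\Big\}.$$

*Proof.* The upper bound follows from Theorem 1. Its term $DS^2A$ is absorbed: if $\eta\le S$ the second summand is at least $T$, and otherwise the third is at least $DS^2A$.

We bound $W$ below by each summand, capped at $T$. Under $(*)$, every algorithm has expected regret at least $c\sqrt{DSAT}$ on some MDP in the class [Jaksch et al., 2010, Theorem 5].

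Lemma 5.8 gives the second summand for $\eta\le T/4$. For $\eta>T/4$ we have $\varepsilon DT\lesssim DSL\le L\sqrt{DSAT}$. Hence, for every $\eta$,
$$W(\eta)\gtrsim\min\{T,\varepsilon DT\}/L.\tag{6}$$

Lemma 5.9, which uses (6), gives the third summand for $\eta\ge D^2S$. For smaller $\eta$, that summand is at most $D^2S^2A\le T/D\le\min\{T,DST/\eta\}$. ∎

At the original threshold, the logarithmic factors match as well.

**Corollary 3.** *Let $\eta=\eta_0$ and $T\ge S^7AL^4$. With probability $1-\rho$, the regret is $O(DL\sqrt{SAT})$. If $\rho=1/T$ and $(*)$ holds, then*
$$W(\eta_0)=\Theta\big(\min\{T,\ D\sqrt{SAT}\log T\}\big).$$

*Proof.* Here $\eta_0=\Theta(\sqrt{TS/A})$, so each term in Theorem 1 is $O(DL\sqrt{SAT})$. Under $(*)$ we also have $\eta_0\le T/4$ and $L=\Theta(\log T)$, and Lemma 5.8 applies. ∎

With $\eta=\lceil\sqrt{TS/A}\rceil$, Theorem 1 gives $\tilde O(D\sqrt{SAT})$ for all $T\ge S^5A$, the range originally announced.

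## 5 Proofs of the lemmas used in Section 4

### 5.1 Notation

When a pair and an epoch are fixed, $p=P_{s,a}$, the counts are $n$ and $n_i$, and $Q$ is one of the samples. We generate in advance an i.i.d. sequence of next states for each pair. A statement about $n$ i.i.d. observations then applies to the algorithm after a union bound over $n\le T$. Given the history, the samples of a new epoch are independent.

We write $\mathrm{Gamma}(a)$ for the gamma law with shape $a$ and scale $1$. A Dirichlet vector is a vector of independent gamma variables divided by its sum.

### 5.2 Optimism

**Lemma 5.1 (Simple sampling).** *W.h.p., in every epoch and for every pair with $n<\eta$, each state occurs as $z$ in some sample, and for $n\ge1$,*
$$p^-_i\le\big(p_i-\tfrac12w\sqrt{p_i}\big)^+\quad\text{for all }i.$$
*On this event $p$ is a convex combination of the samples, and $|(Q-p)f|\lesssim\mathrm{sp}(f)\sqrt{SL/\max\{n,1\}}$ for every sample and every $f$.*

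*Proof.* A given state is missed with probability at most $e^{-\psi/S}\le e^{-c_0L}$. The Chernoff bound and $\mathrm{KL}(x\|y)\ge(\sqrt x-\sqrt y)^2$ give
$$\Pr\big(\sqrt{\hat p_i}>\sqrt{p_i}+w/4\big)\le e^{-nw^2/16}\le e^{-22L}.$$
Take a union bound. Outside these events,
$$p_i^-\le\sqrt{\hat p_i}\,(\sqrt{\hat p_i}-w)^+\le(\sqrt{p_i}+w/4)(\sqrt{p_i}-3w/4)^+\le(p_i-\tfrac12w\sqrt{p_i})^+.$$
Hence $p=p^-+\mu\nu$ for a distribution $\nu$, and $Q-p=\mu(e_z-\nu)$. Finally, $\mu\le\min\{1,w\sqrt S+w^2S\}\le2w\sqrt S$. ∎

On this event every pair has, for each state, a sample that reaches that state with positive probability. In particular the extended MDP is communicating.

For Dirichlet samples we use the following bound, proved in Appendix A.1.

**Proposition 5.2 (Anti-concentration).** *Fix $f$. Let $n_i$ be the counts of $n\ge0$ i.i.d. draws from $p$, and let $Q\sim\mathrm{Dirichlet}((n_i/\kappa+\alpha)_i)$. With probability at least $1-(n+1)e^{1-\kappa}$ over the draws, the conditional law of $Q$ satisfies:*

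1. *If $\alpha=6$, then $Qf\ge pf-C\,\mathrm{sp}(f)\,\kappa S/(n+\kappa S)$ with probability at least $c$.*
2. *If $\alpha=1/(SL)$, then $Qf\ge pf-\mathrm{sp}(f)e^{-L}$ with probability at least $c/(SL)$.*

**Lemma 5.3.** *Fix $f$. W.h.p., in every epoch, every pair has a sample with $Qf\ge pf-\varepsilon\,\mathrm{sp}(f)$.*

*Proof.* For $n<\eta$ this follows from the convex combination in Lemma 5.1. For $n\ge\eta$, on the data event of Proposition 5.2, all $\psi$ samples fail with probability at most $e^{-cc_0L}$. Take a union bound over pairs, counts and epochs. ∎

**Lemma 5.4 (Optimism).** *Suppose that for some $f$ and $\lambda$, every state $s$ has an action $a$ and a sample $Q$ of $(s,a)$ with $r_{s,a}+Qf-f(s)\ge\lambda$. Then $\tilde\lambda_k\ge\lambda$. In particular, w.h.p. $\tilde\lambda_k\ge\lambda^*-\varepsilon D$ for all $k$.*

*Proof.* At a state $s$ minimizing $\tilde h_k-f$,
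$$\tilde\lambda_k\ge r_{s,a}+Q\tilde h_k-\tilde h_k(s)\ge r_{s,a}+Qf-f(s).$$
For the second claim apply Lemma 5.3 with $f=h^*$. ∎

### 5.3 Deviation bounds

The first lemma is a Bernstein bound of the kind used by Tiapkin et al. [2022], with the effect of the prior made explicit. Recall that $\Gamma=S$ for the standard prior, so $\omega S\lesssim\Gamma L^2$ for both priors.

**Lemma 5.5.** *Write $\bar n=\max\{n,1\}$. For fixed $f$, w.h.p. every Dirichlet sample satisfies*
$$|(Q-p)f|\lesssim L\sqrt{\mathrm{Var}_p(f)/\bar n}+\mathrm{sp}(f)\,\Gamma L^2/\bar n.$$
*W.h.p. the same holds for all $f$ simultaneously, with $\Gamma\,\mathrm{Var}_p(f)$ in place of $\mathrm{Var}_p(f)$.*

*Proof.* Let $x=f-pf$, $v=\mathrm{Var}_p(f)$ and $R=\mathrm{sp}(f)$. We show that, except with probability $e^{-C'L}$ for any chosen constant $C'$,
$$|(Q-p)f|\lesssim L\sqrt{v/\bar n}+(RL^2+\omega\|x\|_1)/\bar n.\tag{7}$$
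This is trivial for $n\le CL^2$, so let $n>CL^2$. Write $Q_i=G_i/G$, where $G_i\sim\mathrm{Gamma}(a_i)$, $a_i=(n_i+\omega)/\kappa$ and $G=\sum_iG_i$. By Fact 2, $G\ge n/(2\kappa)$. By Fact 1,
$$\Big|\sum_in_ix_i\Big|\lesssim\sqrt{nvL}+RL,\qquad\sum_in_ix_i^2\lesssim nv+R^2L.$$
Let $Z=\sum_iG_ix_i$. For $|\beta|R\le1/2$,
$$\log\mathbb Ee^{\beta(Z-\mathbb EZ)}=\sum_ia_i\big(-\log(1-\beta x_i)-\beta x_i\big)\le\beta^2\sum_ia_ix_i^2.$$
The Chernoff bound gives $|Z-\mathbb EZ|\lesssim\sqrt{L\sum_ia_ix_i^2}+RL$. Combining these estimates with $\sum_ix_i^2\le R\|x\|_1$, we get $\kappa|Z|\lesssim L\sqrt{nv}+RL^2+\omega\|x\|_1$. Since $(Q-p)f=Z/G$, this proves (7). The first claim follows from $\|x\|_1\le SR$ and a union bound.

For the second claim, apply (7) to each $e_i$ with $p_i>0$, and to the indicator of $\{i:p_i=0\}$:
$$|Q_i-p_i|\lesssim L\sqrt{\frac{p_i}{\bar n}}+\frac{L^2+\omega+\omega Sp_i}{\bar n},\qquad\sum_{i:p_i=0}Q_i\lesssim\frac{L^2+\omega S}{\bar n}.$$
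Insert these in $|(Q-p)f|\le\sum_i|Q_i-p_i||x_i|$, and use $\sum_i\sqrt{p_i}|x_i|\le\sqrt{\Gamma v}$. ∎

**Lemma 5.6.** *Let $\phi_t\in[0,R]^S$ be determined before $s_{t+1}$ is drawn, and suppose it changes at most $K$ times. Then w.h.p.*
$$\sum_t\mathrm{Var}_{P_t}(\phi_t)\lesssim R\sum_t\big(\phi_t(s_t)-P_t\phi_t\big)^++R^2(K+L).$$

*Proof.* Call the left side $\Sigma$. Its $t$th term equals
$$\big[P_t(\phi_t^2)-\phi_t(s_{t+1})^2\big]+\big[\phi_t(s_{t+1})^2-\phi_t(s_t)^2\big]+\big[\phi_t(s_t)^2-(P_t\phi_t)^2\big].$$
The first brackets are martingale differences with conditional variance at most $4R^2\mathrm{Var}_{P_t}(\phi_t)$. By Fact 1 their sum is $\lesssim R\sqrt{L\Sigma}+R^2L$. The second brackets sum to at most $R^2(K+1)$. The third bracket is at most $2R(\phi_t(s_t)-P_t\phi_t)^+$. Solving the resulting inequality for $\Sigma$ gives the claim. ∎

### 5.4 Bias span of the extended MDP

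This is the hitting-time argument of Agrawal and Jia, applied with Lemma 5.3.

**Lemma 5.7.** *Suppose $\varepsilon D\le1/2$ and the conclusion of Lemma 5.3 holds for the $S$ vectors $-E^{s'}$. Then $\mathrm{sp}(\tilde h_k)\le2D$ for all $k$.*

*Proof.* Let $s'$ maximize $\tilde h_k$, and put $E=E^{s'}$. Each $s\ne s'$ has an action with $P_{s,a}E=E(s)-1$, and hence a sample with $QE\le E(s)-1/2$. Since $\tilde\lambda_k\le1$, equation (1) gives $Q\tilde h_k\le\tilde h_k(s)+1$.

For $b>2$, the vector $f=\tilde h_k+bE$ therefore has $Qf<f(s)$, so it can be minimized only at $s'$. This gives $\tilde h_k(s')\le\tilde h_k(s)+bD$ for all $s$. Let $b$ decrease to $2$. ∎

### 5.5 Hard instances

Both lower bounds use one family $\mathcal M(\delta,\Delta)$. It has a top state $o$ and $m=S-1$ low states $0,\dots,m-1$, and it starts in a low state. Let $d=D/2$ and $q=\lceil\log_2m\rceil$.

| State | Action | Reward | Next state |
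|---|---|---|---|
| $o$ | stay | $\frac12+\delta$ | $o$ |
| $o$ | spend ($A-1$ copies) | $1$ | $0$ with probability $1/d$, otherwise $o$ |
| $i$ | climb | $0$ | $o$ with probability $1/d$, otherwise $i$ |
| $i$ | move (two actions) | $\frac12$ | $2i$ and $2i+1$ modulo $m$, respectively |
| $i$ | mix ($A-3$ copies) | $\frac12-\Delta$ | uniform on the low states |

Any low state reaches any other in at most $q$ moves, so the diameter is at most $d+q\le D$. For $h=\frac d2e_o$, the quantity $r_{s,a}+P_{s,a}h-h(s)$ equals $\frac12+\delta$ for stay, $\frac12-\Delta$ for mix, and $\frac12$ otherwise. Thus $\lambda^*=\frac12+\delta$. Summing along the trajectory and using $h(s_1)=0\le h(s_{T+1})$,
$$\mathbb E\mathcal R\ge\delta\,(T-\mathbb EN_{\rm stay})+\Delta\,\mathbb EN_{\rm mix},\tag{8}$$
where $N_{\rm stay}$ and $N_{\rm mix}$ count the plays of these actions.

**Lemma 5.8 (Early handover).** *Under $(*)$, if $\eta\le T/4$, then $W(\eta)\gtrsim\min\{T,DSLT/\eta\}$.*

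*Proof.* Let $\theta=\omega S/(\eta+\omega S)$, so that $\varepsilon=C\theta$. Use $\mathcal M(\delta,0)$ with $\delta=c_2\min\{1,D\theta\}$, for a small constant $c_2\le1/4$. Call a set $J$ of low states *large* if $|J|\ge m/2$. We claim that, for an absolute constant $c_1$, with probability at least $1/2$ the following hold in all epochs:

1. The conclusions of Lemma 5.1, and of Lemma 5.3 for $f=e_o$.
2. For every mix pair and every large $J$, some sample has $Q(J)\ge c_1$.
3. If the count of stay lies in $[\eta,2\eta]$, all its samples have $Q(J)\ge c_1\theta$ for every large $J$.

For a Dirichlet sample, $Q(J)$ is a beta variable with first parameter at least $6|J|\ge2S$. The number of choices of epoch, pair, sample and $J$ is at most $K\cdot SA\cdot\psi\cdot2^S\le C^S$, because $S\ge\log(AL)$. By Fact 2, with probability at least $0.9$, every such $Q(J)$ is at least an absolute constant times its conditional mean.

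For stay, this mean is $\omega|J|/(n+\omega S)\ge\theta/5$, which gives item 3. For mix with $n<\omega S$, the prior alone makes the mean at least $1/8$. For $n\ge\omega S$, at least $n/4$ observations fall in $J$ except with probability $e^{-n/8}\le e^{-90SL}$, by Hoeffding's inequality. After a union bound, the mean is again at least $1/8$. Under simple sampling, some sample has $Q(J)\ge p(J)\ge1/2$ by Lemma 5.1. This proves the claim.

On this event, suppose that stay is a maximizing action in an epoch where its count lies in $[\eta,2\eta]$. Put $x=\tilde\lambda_k-\frac12$. Consider the policy that picks a uniformly random sample of spend at $o$, and of mix elsewhere. Its transition matrix is positive, and its rewards are $1$ at $o$ and $\frac12$ elsewhere. Hence $x>0$.

At a state maximizing $\tilde h_k$, the maximizing action has reward at least $\tilde\lambda_k>\frac12$, so that state is $o$. Thus $\phi=\tilde h_k(o)-\tilde h_k$ is nonnegative. Equation (1) says that
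$$Q\phi\ge\phi(s)+r_{s,a}-\tfrac12-x$$
for every sample of $(s,a)$, with equality for maximizers. Let $\phi_{\max}$ and $\phi_{\rm med}$ be the maximum and a median of $\phi$ over the low states. We apply this relation to three actions.

- *Stay.* By item 3, $c_1\theta\phi_{\rm med}\le Q\phi=\delta-x$. So $x\le\delta$ and $\phi_{\rm med}\le\delta/(c_1\theta)$.
- *Mix, at a state attaining $\phi_{\max}$.* By item 2, some sample has $\phi_{\max}-x\le Q\phi\le\phi_{\max}-c_1(\phi_{\max}-\phi_{\rm med})$. So $\phi_{\max}\le2\delta/(c_1\theta)$.
- *Spend.* By item 1, some sample leaves $o$ with probability at most $1/d+\varepsilon$. So $\frac14\le\frac12-x\le(1/d+\varepsilon)\phi_{\max}$.

Together these give $\frac14\le\frac{2\delta}{c_1}\big(\frac1{d\theta}+C\big)$, which is false for small $c_2$.

By the doubling rule, the first epoch that starts with at least $\eta$ plays of stay starts with at most $2\eta$. From then on, stay is never played. So $N_{\rm stay}\le2\eta\le T/2$ with probability at least $1/2$, and (8) gives $\mathbb E\mathcal R\ge\delta T/4$. ∎

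**Lemma 5.9 (Late handover).** *Under the assumptions of Theorem 2, if $\eta\ge D^2S$, then*
$$W(\eta)\gtrsim DS\sqrt{A\min\{T,SA\eta\}}\,/L^4.$$

*Proof.* When $\varepsilon D\le1/2$, inequality (5) and $T\ge S^2AL^4$ give, for some absolute $C_1\ge1$,
$$\sum_t(\tilde\lambda_t-\lambda^*)\le C_1\big(\varepsilon DT+DSL\sqrt{AT}\big).\tag{9}$$
For a large constant $C_2$, define
$$n_0=\min\Big\{\eta,\frac T{C_2SAL^4}\Big\},\qquad\Delta=\frac d8\sqrt{\frac S{n_0}},\qquad\gamma=\frac\Delta{q+1}.$$
Then $n_0\ge D^2S$, so $\Delta\le1/16$. Since $q+1\le2L$, a large enough $C_2$ ensures
$$\gamma T>4C_1DSL\sqrt{AT}.\tag{10}$$
It suffices to prove $W(\eta)\gtrsim\Delta SAn_0/L^2$. If $\varepsilon D\ge\gamma/(4C_1)$, this follows from (6), because $T\ge SAn_0$. Assume therefore that $\varepsilon D<\gamma/(4C_1)$, and use $\mathcal M(0,\Delta)$.

For each low state $u$, let $\mathrm{dist}(i,u)$ be the least number of moves from $i$ to $u$, and set
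$$f_u(i)=-\gamma\,\mathrm{dist}(i,u),\qquad f_u(o)=f_u(0)+d(\tfrac12-\gamma).$$
These vectors have span at most $D$. With probability at least $1-\rho$, inequality (9), Lemma 5.1, and Lemma 5.3 for all the $f_u$ hold together.

Suppose that on this event some mix action at some state $u$ is played fewer than $n_0$ times in total. We check the condition of Lemma 5.4 for $f_u$ in every epoch.

At $o$, spend has $r+Pf_u-f_u=\frac12+\gamma$. At a low state other than $u$, a move towards $u$ has the same value. By Lemma 5.3, each has a sample achieving at least $\frac12+\frac34\gamma$.

At $u$, the rarely played mix action always uses simple sampling. Lemma 5.1 with $p_i=1/m$ gives $\mu\ge\min\{1,w\sqrt m/2\}\ge\sqrt{S/n_0}$, and $\mu=1$ if $n=0$. Its sample with $z=o$ therefore satisfies
$$r+Qf_u-f_u(u)\ge\tfrac12-\Delta-\gamma q+\mu d/4\ge\tfrac12+\Delta-\gamma q=\tfrac12+\gamma.$$

Hence $\tilde\lambda_t-\lambda^*\ge\frac34\gamma$ for all $t$. But (9) and (10) bound the sum of these differences by $\gamma T/2$, a contradiction. So each of the $m(A-3)$ mix pairs is played at least $n_0$ times, and (8) gives $\mathbb E\mathcal R\gtrsim\Delta SAn_0$. ∎

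## 6 Conclusions

The threshold between the two samplers determines the regret of optimistic posterior sampling. An early handover lets the prior discard an optimal action, and a late one pays for excessive exploration. The withdrawn bound $\tilde O(D\sqrt{SAT})$ is exactly the cost of the first effect at the original threshold. A later threshold or a lighter prior removes that cost.

We have not determined the full dependence on $\eta$ for horizons below the range of Theorem 2. We also do not know whether the factor $\Gamma$ in the lower-order term is necessary for the sparse prior.

## A Missing proofs

### A.1 Anti-concentration: Proof of Proposition 5.2

Let $i^*$ maximize $f$, and put $b=f(i^*)-pf\ge0$. For the observations $i_1,\dots,i_n$, let $\xi_t=f(i_t)-pf\le b$. Take independent $G_t\sim\mathrm{Gamma}(1/\kappa)$ for $t\le n$ and $G'_i\sim\mathrm{Gamma}(\alpha)$ for each state $i$. Let $G$ be the sum of all of them. We may write $Q=(\sum_tG_te_{i_t}+\sum_iG_i'e_i)/G$, so that
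$$G\cdot(Q-p)f\ge X+bG'_{i^*}-\mathrm{sp}(f)Z,\qquad X=\sum_tG_t\xi_t,\quad Z=\sum_{i\ne i^*}G_i'.\tag{11}$$
The first two steps show that $\Pr(X\ge-7b)\ge e^{-18}/4$ for typical data. If $b=0$, then $X=0$ almost surely, so in these steps we assume $b>0$.

**Step 1: the data.** We use the mixture argument familiar from universal portfolios [Cover, 1991]. For $\beta\in[0,1/b]$, the product $F(\beta)=\prod_t(1-\beta\xi_t)$ has nonnegative factors and expectation $1$. Let $\beta^*$ maximize $F$, and let $\sigma=1/(n+1)$. For every $\beta$ in the interval,
$$F\big((1-\sigma)\beta^*+\sigma\beta\big)\ge(1-\sigma)^nF(\beta^*)\ge F(\beta^*)/e.$$
These points fill a fraction $\sigma$ of the interval, so $\max F$ is at most $e(n+1)$ times the average of $F$. By Markov's inequality, $\max F\le e^\kappa$ except with probability $(n+1)e^{1-\kappa}$. Fix such data.

**Step 2: a second moment bound.** We have $M(\beta):=\mathbb Ee^{\beta X}=F(\beta)^{-1/\kappa}\ge1/e$ on $[0,1/b)$. Define
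$$\chi(\beta)=\log\frac{M(2\beta)}{M(\beta)^2}=\frac1\kappa\sum_t\log\Big(1+\frac{\beta^2\xi_t^2}{1-2\beta\xi_t}\Big).$$
For $u\le1/8$ we have $\frac{4u^2}{1-4u}\le\frac{6u^2}{1-2u}$. Also $\log(1+6y)\le6\log(1+y)$ for $y\ge0$. Hence $\chi(2\beta)\le6\chi(\beta)$ for $\beta\le1/(8b)$.

Let $\beta_0$ be the first point of $(0,1/(4b)]$ at which $M=2$, or $\beta_0=1/(4b)$ if there is none. Then $\chi(\beta_0/2)\le\log2+2<3$, so $\chi(\beta_0)\le18$. The Paley–Zygmund inequality gives
$$\Pr\big(e^{\beta_0X}\ge M(\beta_0)/2\big)\ge e^{-18}/4.$$
On this event $X\ge0$ in the first case, and $X\ge-4b\log(2e)\ge-7b$ in the second.

**Step 3: the prior.** The events $\{X\ge-7b\}$, $\{G'_{i^*}\ge7\}$ and $\{Z\le y\}$ are independent. On their intersection, (11) gives $(Q-p)f\ge-\mathrm{sp}(f)\,y/G$.

For $\alpha=6$, take $y=12S$. By Markov's inequality for $Z$, the intersection has probability at least an absolute constant $c'$. By Fact 2, $G\ge\frac{c'}{2e}(n/\kappa+6S)$ except with probability $c'/2$. This proves part 1.

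For $\alpha=1/(SL)$, take $y=e^{-L}$. When $a\le1$, the $\mathrm{Gamma}(a)$ density is at least $ax^{a-1}e^{-x}$. Integrating over $[7,8]$ gives $\Pr(G'_{i^*}\ge7)\ge\alpha e^{-8}/8$. Since $Z$ is stochastically smaller than $\mathrm{Gamma}(1/L)$, we also get $\Pr(Z\le y)\ge e^{-y}y^{1/L}\ge e^{-2}$. On the intersection $G\ge7$, which proves part 2. ∎

### A.2 The width of the simple sampler

**Proposition A.1.** *Run the algorithm with the parameters printed by Agrawal and Jia, including $\ell=\log(4S)$, and with $\rho=1/T$. There is a fixed communicating MDP on which, for all large $T$, the regret exceeds $T/8$ with probability at least a constant $c>0$.*

*Proof.* Take $S=A=2$. In state 1, the *safe* action earns $2/3$ and stays. The *risky* action earns $1$ and moves to state 2 with probability $1/4$. In state 2, both actions earn $0$ and return to state 1. Thus $\lambda^*=4/5$.

With probability $1-o(1)$, in each of the $O(\log T)$ epochs, every deterministic pair has a sample giving its true successor probability at least $9/10$. Under simple sampling this fails with probability at most $2^{-\psi}$ per pair and epoch. Under posterior sampling it fails with probability at most $10\omega/\eta_0$, by Markov's inequality. On this event the extended MDP has gain at least $\frac9{10}\cdot\frac23=\frac35$.

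With probability $4^{-320}$, the first 320 outcomes of the risky action are all state 2. If its count then lies in $[160,320]$, we have $w+w^2\le1/4$, so all its samples move to state 2 with probability at least $3/4$. Any policy using one of them has gain at most $4/7<3/5$. By the doubling rule, the risky action is played at most 320 times, and the regret is at least $2T/15-320$. ∎

Additional samples cannot repair this failure, because all the samples of a pair share the same vector $p^-$.

## B Useful deviation inequalities

**Fact 1** (Freedman [1975], with a union bound over dyadic ranges of the variance). Consider at most $T$ martingale differences $\xi_t$ with $|\xi_t|\le R$, and let $\Sigma$ be the sum of their conditional variances. For every constant $C'$ there is a constant $C$ such that
$$\Big|\sum_t\xi_t\Big|\le C\big(\sqrt{L\Sigma}+RL\big)$$
with probability at least $1-e^{-C'L}$.

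**Fact 2** (Lower tails). If $X\sim\mathrm{Gamma}(a)$ or $X\sim\mathrm{Beta}(a,b)$, then $\Pr(X\le t\,\mathbb EX)\le(et)^a$ for $0<t<1$. In the gamma case, also $\Pr(X\le a/2)\le e^{-a/8}$.

*Proof.* In the gamma case the Chernoff bound is $(te^{1-t})^a$, which gives both claims. In the beta case write $X=G_a/(G_a+G_b)$ with independent gamma variables, and let $x=t\,\mathbb EX$. The Chernoff bound for the event $(1-x)G_a-xG_b\le0$ is
$$t^a\Big(\frac{1-x}{1-\mathbb EX}\Big)^b\le t^a(1+a/b)^b\le(et)^a.\qquad∎$$
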